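\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cone}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ts}{\theta^*}

\begin{document}

\begin{center}
{\LARGE\bf Sharp sample size thresholds for fast global\\[4pt]
convergence of projected gradient descent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Agarwal, Negahban and Wainwright showed that projected gradient descent converges globally, at a dimension-free geometric rate, for many high-dimensional estimators. Their sample size requirement involves a restricted smoothness tolerance that plays no role in the statistical theory. We show that this extra cost is real, and we compute it. For Gaussian designs and any convex constraint, any sample size above twice the statistical dimension gives a dimension-free rate. The best previous factor was four, and two cannot be improved. For $s$-sparse regression in dimension $d$ with $n\sim\alpha s\log(d/s)$ samples and i.i.d.\ design entries of sub-Gaussian parameter $\sigma^2$, the Lasso succeeds when $\alpha>2$, but the threshold for a dimension-free rate is $\alpha_c=2(1+\sigma^2)$. In between, the best fixed step size needs $(d/s)^{1-\alpha/\alpha_c+o(1)}$ iterations. If the entries are not sub-Gaussian, no constant $\alpha$ suffices. For $m\times m$ matrices of rank $r=o(m)$ the two thresholds are $6rm$ and $10rm$, and between them no step size improves the order of the classical rate. For the Gaussian Lasso, the slowdown also occurs from a random initialization.
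\end{abstract}

\section{Introduction}

A high-dimensional estimator defined by a convex program raises two questions about sample size: how many observations make its optimum accurate, and how many allow a simple algorithm to reach that optimum quickly. For constrained least squares with a Gaussian design, the first question has a precise answer. Recovery becomes possible when the sample size $n$ passes the squared Gaussian width $\omega^2$ of the tangent cone at the true parameter~\cite{DT,CRPW,ALMT}. This is about $2s\log(d/s)$ for $s$-sparse vectors in $\R^d$, and about $6rm$ for $m\times m$ matrices of rank $r$.

Agarwal, Negahban and Wainwright~\cite{ANW} studied the second question for projected gradient descent. They proved global geometric convergence, up to statistical precision, under restricted strong convexity with curvature $\gamma_\ell$ and tolerance $\tau_\ell$, and restricted smoothness with curvature $\gamma_u$ and tolerance $\tau_u$. Their contraction coefficient is less than one exactly when
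\begin{equation}\label{eq:anw}
16\,\Psi^2(\tau_\ell+2\tau_u)<\gamma_\ell ,
\end{equation}
where $\Psi^2$ is of the order of the sparsity or the rank. The statistical theory needs only $\tau_\ell$. Moreover, the step size $1/\gamma_u$ does not appear in~\eqref{eq:anw}. Since a smaller step is the usual remedy for a lack of smoothness, one might suspect that $\tau_u$ is an artifact of the proof, and that a small constant step works whenever the estimator does.

The sharpest results that we know of are due to Oymak, Recht and Soltanolkotabi~\cite{ORS}. For Gaussian designs they obtain a dimension-free rate when $n>4\omega^2$, and report that the constant four is numerically sharp for their step size. For $\omega^2<n<4\omega^2$ they use the classical step, of order $n/d$, with which $O(d/n)$ iterations halve the error. They also prove that this small step is slow, which leaves open what other steps can achieve. Maleki and Donoho~\cite{MD} found empirically that tuned iterative thresholding needs more samples than $\ell_1$-minimization.

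In this paper we locate the computational threshold, and find that it lies strictly above the statistical one. Let $N^*$ be the number of iterations needed to halve the error from every feasible starting point, using the best fixed step size for the given instance. Table~\ref{tab} summarizes our results for the standard models. We also prove that for Gaussian designs the ratio of the two thresholds is at most two for \emph{every} convex constraint. Without sub-Gaussian tails the ratio is unbounded: for Laplace entries, $O(s\log(d/s))$ samples suffice for recovery~\cite{Fou,DLR}, yet no such sample size gives fast global convergence.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
Model and design & Recovery above & $N^*=O(1)$ above & $N^*$ in between\\ \hline
sparse, Gaussian or $\pm1$ & $2s\ell$ & $4s\ell$ & $(d/s)^{1-\alpha/4+o(1)}$\\
sparse, sub-Gaussian & $2s\ell$ & $2(1+\sigma^2)s\ell$ & $(d/s)^{1-\alpha/(2+2\sigma^2)+o(1)}$\\
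sparse, Laplace & $Cs\ell$ & no multiple of $s\ell$ & $\ge(d/s)^{1-o(1)}$\\
rank $r$, size $m\times m$, Gaussian & $6rm$ & $10rm$ & $\asymp m/r$\\
$s$ of $G$ groups of size $m$, Gaussian & $2sm$ & $3sm$ & $\asymp G/s$
\end{tabular}
\caption{Here $\ell=\log(d/s)$ and $\alpha=n/(s\ell)$. The last two columns are the contribution of this paper; Section~\ref{sec:main} gives the asymptotic regimes.}
\label{tab}
\end{table}

The following picture gives some intuition for the factor two. The part of the error that lies off the true support can be spread so thinly that its Euclidean norm is negligible. A small step size does not restrain it, and yet its image under the design fills a ball. After normalization, the possible residuals fill a ball of radius $\beta=\sqrt{2s\ell/n}$ around a unit vector. Recovery requires this ball to miss the origin, so that $\beta<1$. Global convergence turns out to require that the ball subtend an acute angle at the origin, so that $\beta<1/\sqrt2$. Otherwise the residual can jump from one side of the ball to the other forever.

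The rest of the paper is arranged as follows. Section~\ref{sec:back} sets up the problem and introduces a restricted acuteness condition. Section~\ref{sec:main} states the main results and their consequences. Section~\ref{sec:proofs} gives the proofs, with two technical lemmas left to the appendices.

\section{Background and problem formulation}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean norm and $\Ball$ for its unit ball. The Gaussian width of a set $T$ is $\G(T)=\E\sup_{z\in T}\ip hz$, where $h$ is standard Gaussian. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{The estimator and the projected gradient method}

We observe $y=X\ts+w$ with $X\in\R^{n\times d}$. Set $A=X/\sqrt n$ and $\bar y=y/\sqrt n$, and define the residual $r(\theta)=A\theta-\bar y$ and the loss $\Loss(\theta)=\frac12\|r(\theta)\|^2$. The estimator minimizes $\Loss$ over a closed convex set $K\ni\ts$. When a regularizing norm $\Reg$ is given, we assume $\ts\ne0$ and take $K=\{\theta:\Reg(\theta)\le\Reg(\ts)\}$. The tangent cone $\Cone$ is the closed cone generated by $K-\ts$. Projected gradient descent with step size $1/\gamma$ is
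\begin{equation}\label{eq:pgd}
\theta^{t+1}=\Pi_K\big(\theta^t-\gamma^{-1}\nabla\Loss(\theta^t)\big).
\end{equation}

\begin{definition}[Halving time]
For $w=0$, let $N(\gamma)$ be the least $t\ge1$ such that $\|\theta^t-\ts\|\le\frac12\|\theta^0-\ts\|$ for all $\theta^0\in K$, with $N(\gamma)=\infty$ if there is none. Let $N^*=\min_{\gamma>0}N(\gamma)$.
\end{definition}

The best step size may depend on both $X$ and $\ts$. For exactly sparse or low-rank parameters and no noise, the tolerance in~\cite{ANW} vanishes. Any guarantee of that form with a dimension-free contraction coefficient therefore implies $N^*=O(1)$.

\subsection{Restricted acuteness}

We replace the pair of restricted convexity and smoothness conditions by one condition on two points.

\begin{definition}[Restricted acuteness (RA)]
For $0<\mu\le\gamma$, the design satisfies $\mathrm{RA}(\gamma,\mu)$ if
\begin{equation}\label{eq:ra}
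\ip{Au}{Av}+\frac\gamma2\|u-v\|^2\ \ge\ \mu\|u\|\|v\|\qquad\text{for all }u,v\in\Cone.
\end{equation}
\end{definition}

It suffices to check~\eqref{eq:ra} for unit vectors, since $\|u-v\|^2\ge\|u\|\|v\|\,\big\|\frac u{\|u\|}-\frac v{\|v\|}\big\|^2$. The condition is sufficient for global convergence, and essentially necessary. To state this, define the energy
\[
\En(\theta,\theta')=\ip{r(\theta)}{r(\theta')}+\frac\gamma2\|\theta-\theta'\|^2 .
\]

\begin{proposition}\label{prop}
Let $\theta^0\in K$.
\begin{enumerate}
\item[(a)] Under $\mathrm{RA}(\gamma,\mu)$ we have $N(\gamma)\le\lceil\gamma/\mu\rceil$, and for any noise vector,
\begin{equation}\label{eq:rate}
\|\theta^t-\ts\|\le\Big(1-\frac\mu\gamma\Big)^t\|\theta^0-\ts\|+\frac\xi\mu,
\qquad \xi:=\sup_{v\in\Cone\cap\Ball}\frac{\ip v{X^Tw}}n .
\end{equation}
\item[(b)] For any noise vector, any $\theta'\in K$ and all $t\ge0$,
\begin{gather}
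\ip{r(\theta^t)}{r(\theta^{t+1})}\le\En(\theta^t,\theta^{t+1})\le\En(\theta^0,\theta'),\label{eq:trap}\\
\|\theta^{t+1}-\theta^0\|^2\le\frac{2(t+1)}\gamma\big\{\|r(\theta^0)\|^2-\En(\theta^t,\theta^{t+1})\big\}.\label{eq:speed}
\end{gather}
\item[(c)] Suppose that $0\in K$, $\ts\neq0$, and $\ip{Au}{Av}+\frac{\gamma_0}2\|u-v\|^2<0$ for some $u,v\in\Cone$. Then $N(\gamma)=\infty$ for all $\gamma\le\gamma_0$, and $N^*\ge\gamma_0\|\ts\|^2/(8\|A\ts\|^2)$.
\end{enumerate}
\end{proposition}

Part (a) is a reformulation of~\cite[Theorem 1.2]{ORS}. The two-step energy is a classical device from the study of symmetric neural networks with parallel updates~\cite{GO,MW}.

\subsection{Decomposable regularizers}\label{sec:dec}

We use decomposability in the local form of Cand\`es and Recht~\cite{CR}. What we need from it is that there are a subspace $\M$ of dimension $k$, a unit vector $u_0\in\M$ and a number $\Psi>0$ with
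\begin{equation}\label{eq:dec}
\Cone=\{u:\ \Reg(u_{\M^\perp})\le\Psi\ip{u_0}u\},
\end{equation}
where subscripts denote orthogonal projections. We also assume $\Reg\ge\|\cdot\|$. Three examples are standard.
\begin{itemize}
\item For the $\ell_1$-norm and a support $S$ of size $s$, we have $\M=\R^S$, $\Psi=\sqrt s$ and $u_0=-\operatorname{sign}(\ts)/\sqrt s$.
\item For the nuclear norm and an $m\times m$ matrix of rank $r$, we have $k=2rm-r^2$ and $\Psi=\sqrt r$, and $\M^\perp$ is a copy of the $(m-r)\times(m-r)$ matrices.
\item For the $\ell_1/\ell_2$-norm over $G$ disjoint groups of size $m$, of which $s$ are active, $\M$ is spanned by the active groups, $k=sm$ and $\Psi=\sqrt s$.
\end{itemize}
For $0<\tau\le\infty$, define
\[
T_\tau=\{z\in\M^\perp:\ \Reg(z)\le\Psi,\ \|z\|\le\tau\},\qquad W(\tau)=\G(T_\tau).
\]

\section{Main results and some consequences}\label{sec:main}

\subsection{Arbitrary convex constraints}

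Our first result requires no structure beyond convexity.

\begin{theorem}\label{thm:all}
Let the rows of $X$ be i.i.d.\ $N(0,\Sigma)$ with $\Sigma\succ0$, let $K\ni\ts$ be closed and convex, and let $\omega=\G(\Sigma^{1/2}\Cone\cap\Ball)$. If $n\ge(2+\epsilon)\omega^2$ for some $\epsilon\in(0,1)$, then with probability at least $1-c_1e^{-c_2\epsilon^2n}$, condition $\mathrm{RA}(\gamma,\mu)$ holds with
\[
\gamma=c_3\,\epsilon^{-4}\lambda_{\max}(\Sigma),\qquad \mu=c_4\,\epsilon^2\lambda_{\min}(\Sigma),
\]
where $c_1,\dots,c_4$ are universal positive constants.
\end{theorem}

\paragraph{Remarks:}
By~\eqref{eq:rate}, the convergence rate depends only on $\epsilon$ and the condition number of $\Sigma$. For noise of variance $\nu^2$ independent of $X$, we have $\E\xi\le\nu\omega\sqrt{\lambda_{\max}(\Sigma)/n}$, so the final error has the usual statistical order. Since $\omega^2\sim2s\log(d/s)$ for the isotropic Lasso with $s=o(d)$, Theorem~\ref{thm:sparse} below shows that the constant two is the best possible.

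\subsection{Low-rank and group-sparse regression}

For a decomposable regularizer, recovery succeeds above $k+W^2(\infty)$ samples~\cite{CR}. The algorithm pays for the second of these terms twice.

\begin{theorem}\label{thm:dec}
Consider a sequence of problems satisfying~\eqref{eq:dec}, with standard Gaussian designs, $n\to\infty$ and $\Psi^2=o(n)$. Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $k+2W^2(\infty)\le(1-\epsilon)n$, then w.h.p.\ $\mathrm{RA}(\gamma,\mu)$ holds with $\gamma,\mu$ depending only on $\epsilon$.
\item[(b)] If $k\le(1-\epsilon)n$ and $k+2W^2(\tau)\ge(1+\epsilon)n$ for some sequence $\tau\to0$, then w.h.p.\ $N^*\ge\epsilon^2/(180\,\tau^2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For standard Gaussian designs the following hold w.h.p., with constants depending only on $\alpha$.
\begin{enumerate}
\item[(a)] \emph{Nuclear norm:} Let $r=o(m)$ and $n/(rm)\to\alpha$. Then $N^*=O(1)$ if $\alpha>10$, and $N^*\asymp m/r$ if $6<\alpha<10$.
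\item[(b)] \emph{Group Lasso:} Let $s=o(G)$, $\log G=o(m)$ and $n/(sm)\to\alpha$. Then $N^*=O(1)$ if $\alpha>3$, and $N^*\asymp G/s$ if $2<\alpha<3$.
\end{enumerate}
\end{corollary}

In both windows $N^*$ is of order $d/n$, where $d$ is the ambient dimension. This order is attained by the classical step $1/\|A\|_{\rm op}^2$, so below the threshold a longer step gains at most a constant factor.

\subsection{Sparse vector regression}

For the Lasso we can treat every i.i.d.\ design. Let the entries of $X$ have a fixed law $P$ with mean zero and variance one, and let
\[
\sigma^2=\sup_{t\ne0}\frac{2\log\E_Pe^{tx}}{t^2}\in[1,\infty]
\]
be its optimal sub-Gaussian parameter. Let $\ts$ have exactly $s$ non-zero entries, and suppose that
\begin{equation}\label{eq:scale}
s\to\infty,\qquad \ell:=\log(d/s)\to\infty,\qquad \frac n{s\ell}\to\alpha\in(2,\infty).
\end{equation}

\begin{theorem}\label{thm:sparse}
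Assume~\eqref{eq:scale}, let $\Reg=\|\cdot\|_1$, and set $\alpha_c=2(1+\sigma^2)$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_c$, then w.h.p.\ $\mathrm{RA}(\gamma,\mu)$ holds with $\gamma,\mu$ depending only on $\alpha$ and $P$. In particular $N^*=O(1)$.
\item[(b)] If $\alpha\le\alpha_c<\infty$, then $N^*=(d/s)^{1-\alpha/\alpha_c+o_P(1)}$.
\item[(c)] If $\sigma=\infty$, then $N^*\ge(d/s)^{1-o_P(1)}$ for every $\alpha$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
The condition $\alpha>\alpha_c$ reads $s\big(\frac{2\ell}n+\frac{2\sigma^2\ell}n\big)<1$, which is the sharp form of~\eqref{eq:anw}. The term corresponding to restricted convexity is the same for all sub-Gaussian laws, whereas the term corresponding to restricted smoothness depends on the tails. Gaussian and $\pm1$ entries have $\alpha_c=4$. Gaussian entries that are kept with probability $\pi$, set to zero otherwise, and rescaled to unit variance have $\alpha_c=2+2/\pi$. Part (b) also improves the known upper bound: for Gaussian designs, fewer than $\sqrt{d/s}$ iterations suffice for every $\alpha>2$, compared with $O(d/n)$ in~\cite{ORS}.

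\subsection{Natural initializations and the doubling rule}

The halving time refers to the worst starting point. Our last result shows that a polynomial slowdown also occurs from starting points that ignore the data, and in the presence of noise. It also covers the adaptive step size suggested in~\cite{ANW}, when this is run with the usual test of Nesterov~\cite{Nes}. In this \emph{doubling rule}, $\gamma$ is never decreased, and at each iteration it is doubled until $\|A(\theta^{t+1}-\theta^t)\|^2\le\gamma\|\theta^{t+1}-\theta^t\|^2$.

\begin{theorem}\label{thm:init}
Consider the Lasso with a standard Gaussian design under~\eqref{eq:scale}, where the non-zero entries of $\ts$ are $\pm1/\sqrt s$. For each $\epsilon>0$ there is $c>0$ such that w.h.p.\ the following hold for all noise vectors with $\|w\|\le c\sqrt n$.
\begin{enumerate}
\item[(a)] Let $\alpha<4$, and let $\theta^0\sim N(0,I_d/d)$ be independent of $X$ (it need not be feasible). Then simultaneously for all $\gamma>0$,
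\[
\max\{\|\theta^t-\ts\|,\|\theta^{t+1}-\ts\|\}\ge c\qquad\text{for all }1\le t\le(d/s)^{1-\alpha/4-\epsilon}.
\]
\item[(b)] Let $\alpha<32$ and $\theta^0=0$. For every initial value of $\gamma$, the doubling rule has $\|\theta^t-\ts\|\ge\frac12$ for all $t\le(d/s)^{1-\alpha/32-\epsilon}$.
\end{enumerate}
\end{theorem}

The exponent in part (a) is the worst-case exponent of Theorem~\ref{thm:sparse}(b). For $4<\alpha<32$, a fixed step has a dimension-free rate while the doubling rule is polynomially slow.

\section{Proofs}\label{sec:proofs}

We use the following inequalities of Gordon~\cite{Gor85,Gor88}. If $X\in\R^{n\times d}$ is standard Gaussian and $T\subseteq\tau\Ball$ is compact, then
\begin{equation}\label{eq:gordon}
\G(T)-\tau\sqrt n\le\E\min_{\|x\|=1}\max_{z\in T}\ip x{Xz}\le\E\max_{\|x\|=1}\max_{z\in T}\ip x{Xz}\le\G(T)+\tau\sqrt n .
\end{equation}
If $T$ lies in the unit sphere, then $\E\min_{z\in T}\|Xz\|\ge\sqrt n-1-\G(T)$. The random variables in~\eqref{eq:gordon} are $\tau$-Lipschitz in $X$. Hence for convex $T$ with $\G(T)>2\tau\sqrt n$, comparing support functions gives
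\begin{equation}\label{eq:ball}
AT\supseteq\big(\G(T)/\sqrt n-2\tau\big)\Ball\qquad\text{with probability at least }1-e^{-n/2}.
\end{equation}
Inclusions of this kind are known in compressed sensing as quotient properties~\cite{Woj}. We also use the bound $\E(|g|-t)_+^2\le e^{-t^2/2}$ for $g\sim N(0,1)$ and $t\ge0$.

\subsection{Proof of Proposition~\ref{prop}}

Write $r_t=r(\theta^t)$ and $\Delta^t=\theta^t-\ts$. The iterate $\theta^{t+1}$ minimizes $\En(\theta^t,\cdot)$ over $K$. Its optimality condition is
\begin{equation}\label{eq:foc}
\ip{r_t}{A(\theta-\theta^{t+1})}+\gamma\ip{\theta^{t+1}-\theta^t}{\theta-\theta^{t+1}}\ge0\qquad\text{for all }\theta\in K,
\end{equation}
or equivalently
\begin{equation}\label{eq:three}
\En(\theta^t,\theta^{t+1})+\frac\gamma2\|\theta-\theta^{t+1}\|^2\le\En(\theta^t,\theta)\qquad\text{for all }\theta\in K.
\end{equation}

(a) For unit vectors,~\eqref{eq:ra} says that $\ip uv-\gamma^{-1}\ip{Au}{Av}\le1-\mu/\gamma$. Taking $\theta=\ts$ in~\eqref{eq:foc} therefore gives $\|\Delta^{t+1}\|^2\le\{(1-\mu/\gamma)\|\Delta^t\|+\xi/\gamma\}\|\Delta^{t+1}\|$. Both claims follow by iteration.

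(b) Set $\theta^{-1}=\theta^0$. Since $\En$ is symmetric, taking $\theta=\theta^{j-1}$ in~\eqref{eq:three} gives
\[
\En(\theta^j,\theta^{j+1})+\frac\gamma2\|\theta^{j+1}-\theta^{j-1}\|^2\le\En(\theta^{j-1},\theta^j)\qquad\text{for }j\ge0 .
\]
Together with $\En(\theta^0,\theta^1)\le\En(\theta^0,\theta')$, this proves~\eqref{eq:trap}. The vector $\theta^{t+1}-\theta^0$ is a sum of distinct increments $\theta^{j+1}-\theta^{j-1}$ with $0\le j\le t$. Summing the display and applying Cauchy--Schwarz proves~\eqref{eq:speed}.

(c) Let $w=0$ and $N=N(\gamma)<\infty$. Every trajectory then converges to $\ts$, so~\eqref{eq:trap} implies $\En\ge0$ on $K\times K$. By homogeneity, convexity of $K$ and continuity, $\ip{Au}{Av}+\frac\gamma2\|u-v\|^2\ge0$ on $\Cone\times\Cone$. Thus $\gamma>\gamma_0$. Applying~\eqref{eq:speed} with $\theta^0=0$ gives $\frac14\|\ts\|^2\le\|\theta^N\|^2\le2N\|A\ts\|^2/\gamma$. \qed

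\subsection{Proof of Theorem~\ref{thm:all}}

Write $\ip{Au}{Av}=\|Aa\|^2-\|Ab\|^2$ with $a=(u+v)/2$ and $b=(u-v)/2$. Bounding the two terms separately leads to the factor four, so we must treat them together. We do so by encoding a right angle between $Au$ and $Av$ as one linear equation involving an antisymmetric matrix. Let
\[
\mathcal J=\{f_1f_2^T-f_2f_1^T:\ f_1,f_2\in\Ball\subset\R^n\}.
\]
Throughout, $h$ and $h'$ are independent standard Gaussian vectors in $\R^d$.

\begin{lemma}\label{lem:comp}
Let $X$ be standard Gaussian and $\tau\in(0,1]$. Let $\mathcal P$ be a non-empty set of pairs $(a,b)$ with $\|a\|=1$ and $\|b\|\le\tau$. Then
\[
\E\inf_{(a,b)\in\mathcal P,\ J\in\mathcal J}\|Xa+JXb\|\ \ge\ (1-20\sqrt\tau)\sqrt n-(1+\tau)\,\E\sup_{\mathcal P}\{\ip ha+\ip{h'}b\}-2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:comp}. For vectors $u,v$ and $\phi\in[0,\pi/2]$, put
\[
a_\phi=u\cos^2\phi+v\sin^2\phi,\qquad b_\phi=(u-v)\sin\phi\cos\phi .
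\]
Define the two-point width $\omega_2(\tau)=\E\sup\{\ip h{a_\phi}+\ip{h'}{b_\phi}\}$, where the supremum is over $\phi$ and over $u,v\in\Cone\cap\Ball$ with $\|u-v\|\le\tau$.

\begin{lemma}\label{lem:two}
Let $X$ be standard Gaussian, $\epsilon\in(0,1)$ and $\tau=(\epsilon/100)^2$. If $\omega_2(\tau)\le(1-\epsilon)\sqrt n$, then $\mathrm{RA}(20/\tau^2,\epsilon^2/16)$ holds with probability at least $1-c_1e^{-c_2\epsilon^2n}$.
\end{lemma}

\begin{proof}
We may assume that $\Cone\ne\{0\}$, and that $\epsilon^2n$ exceeds a large constant. Let $u,v\in\Cone$ be unit vectors with $\|u-v\|\le\tau$. Then $\|a_\phi\|^2+\|b_\phi\|^2=1$ and $\|b_\phi\|\le\tau/2$, so $\|a_\phi\|\ge1/(1+\tau)$. Apply Lemma~\ref{lem:comp} to the set of all pairs $(a_\phi,b_\phi)/\|a_\phi\|$ obtained in this way. The expected infimum is at least
\[
(1-\epsilon/5)\sqrt n-(1+\tau)^2(1-\epsilon)\sqrt n-2\ \ge\ 0.7\,\epsilon\sqrt n .
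\]
The infimum is $2$-Lipschitz in $X$. So with the stated probability it is at least $\epsilon\sqrt n/2$, and then
\begin{equation}\label{eq:J}
\|Aa_\phi+JAb_\phi\|\ge\epsilon/4\qquad\text{for all such }u,v,\text{ all }\phi\text{ and all }J\in\mathcal J .
\end{equation}

Given $u,v$, choose $\phi$ so that $x=Aa_\phi$ is the point of the segment $[Au,Av]$ nearest the origin, and let $x'=Ab_\phi$. If $x'=0$, then $x$ is an endpoint of the segment, and $\ip{Au}{Av}\ge\|x\|^2\ge\epsilon^2/16$. Otherwise $x\perp x'$, and
\[
Au=x+x'\tan\phi,\qquad Av=x-x'\cot\phi,\qquad \ip{Au}{Av}=\|x\|^2-\|x'\|^2 .
\]
The choice $f_1=-x/\max\{\|x\|,\|x'\|\}$ and $f_2=x'/\|x'\|$ gives $\|x+Jx'\|=(\|x\|-\|x'\|)_+$. By~\eqref{eq:J}, again $\ip{Au}{Av}\ge\epsilon^2/16$.

It remains to treat unit vectors with $\|u-v\|>\tau$. Since $\G(\Cone\cap\Ball)\le\omega_2(\tau)\le\sqrt n$, inequality~\eqref{eq:gordon} gives $\|Au\|\le3$ on $\Cone\cap\Ball$ with probability at least $1-e^{-n/2}$. The left side of~\eqref{eq:ra} is then at least $-9+10$.
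\end{proof}

We now prove the theorem, first for $\Sigma=I$. With $h_\phi=h\cos\phi+h'\sin\phi$, we have
\begin{equation}\label{eq:rot}
\ip h{a_\phi}+\ip{h'}{b_\phi}=\cos\phi\,\ip{h_\phi}u+\sin\phi\,\ip{h_{\phi-\pi/2}}v .
\end{equation}
By~\eqref{eq:gordon} for the $2\times d$ matrix with rows $h,h'$, we have $\E\sup_{\phi\in\R}\sup_{u\in\Cone\cap\Ball}\ip{h_\phi}u\le\omega+\sqrt2$. Since $\cos\phi+\sin\phi\le\sqrt2$,
\[
\omega_2(\tau)\le\sqrt2\,\omega+2\le(1-\epsilon/6)\sqrt n+2\le(1-\epsilon/12)\sqrt n ,
\]
where we again assume that $\epsilon^2n$ is large. Lemma~\ref{lem:two} gives the claim. For general $\Sigma$, apply this case to the matrix $X\Sigma^{-1/2}$ and the cone $\Sigma^{1/2}\Cone$, and use $\lambda_{\min}\|u\|^2\le\|\Sigma^{1/2}u\|^2\le\lambda_{\max}\|u\|^2$ in~\eqref{eq:ra}. \qed

\subsection{Proofs of Theorem~\ref{thm:dec} and Corollary~\ref{cor}}

\paragraph{Part (a):}
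Let $\Lambda=\sup_{\phi\in\R}\max_{z\in T_\infty}\ip{h_\phi}z$, which is independent of $h_\M$. Since $T_\infty\subseteq\Psi\Ball$, we have $\E\Lambda\le W(\infty)+\sqrt2\Psi$ and $\operatorname{var}\Lambda\le\Psi^2$. Let $u,v\in\Cone\cap\Ball$ with $\|u-v\|\le\tau$. By~\eqref{eq:dec}, $u_{\M^\perp}\in\ip{u_0}uT_\infty$, and $0\le\ip{u_0}u\le\ip{u_0}{a_\phi}+\tau$. The same holds for $v$. Applying~\eqref{eq:rot} to the components in $\M^\perp$ gives
\[
\ip h{a_\phi}+\ip{h'}{b_\phi}\le\ip{h_\M+\sqrt2\Lambda u_0}{a_\phi}+\tau\big(\|h'_\M\|+\sqrt2\Lambda\big).
\]
Now $\|a_\phi\|\le1$ and $\E\|h_\M+\sqrt2\Lambda u_0\|^2=k+2\E\Lambda^2$. Hence
\[
\omega_2(\tau)\le(1+2\tau)\sqrt{k+2(W(\infty)+3\Psi)^2}.
\]
For $\tau=(\epsilon/400)^2$ this is eventually at most $(1-\epsilon/4)\sqrt n$, and Lemma~\ref{lem:two} applies.

\paragraph{Part (b):}
Let $A_\M$ be the restriction of $A$ to $\M$. Following the dual construction in~\cite{CR}, put
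\[
B^2=\ip{u_0}{(A_\M^TA_\M)^{-1}u_0},\qquad a=B^{-1}(A_\M^TA_\M)^{-1}u_0\in\M .
\]
Then $p=Aa$ is a unit vector and $\ip{u_0}a=B$, so $a+BT_\tau\subseteq\Cone$. Since $n/B^2\sim\chi^2_{n-k+1}$, we have $B^2=(1+o_P(1))\,n/(n-k)$, which is at most $2/\epsilon$ w.h.p.

By hypothesis, $2W^2(\tau)\ge(1+\epsilon)(n-k)$ and $\tau\to0$. Hence by~\eqref{eq:ball}, w.h.p.\ the set $A(BT_\tau)$ contains the centered ball of squared radius $(2+\epsilon)/4$. Fix a unit vector $q\perp p$, and choose $z_\pm\in BT_\tau$ with $Az_\pm=\frac12(-p\pm\sqrt{1+\epsilon}\,q)$. The vectors $u_\pm=a+z_\pm$ lie in $\Cone$ and satisfy
\[
\ip{Au_+}{Au_-}=-\epsilon/4,\qquad\|u_+-u_-\|^2\le8\tau^2/\epsilon .
\]
Apply Proposition~\ref{prop}(c) with $\gamma_0=\epsilon^2/(20\tau^2)$, noting that $\|A\ts\|/\|\ts\|\to1$ in probability. \qed

\paragraph{Proof of Corollary~\ref{cor}:}
For matrices, let $Z$ be an $(m-r)\times(m-r)$ standard Gaussian matrix. Then $W(\infty)=\sqrt r\,\E\|Z\|_{\rm op}\le2\sqrt{rm}$. Fix $\delta>0$ and let $j=\lceil\delta m\rceil$. Spreading the nuclear norm evenly over the top $j$ singular pairs of $Z$ shows that $W(\sqrt{r/j})$ is at least $\sqrt r$ times the expected $j$th singular value. By the quarter-circle law, $\liminf W(\sqrt{r/j})/\sqrt{rm}$ tends to $2$ as $\delta\to0$. Since $k\sim2rm$, Theorem~\ref{thm:dec} gives $N^*=O(1)$ for $\alpha>10$ and $N^*\gtrsim m/r$ for $6<\alpha<10$.

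For groups, $W(\infty)\le\sqrt s(\sqrt m+\sqrt{2\log G})$. Spreading the norm evenly over the inactive groups gives $W(\sqrt{s/(G-s)})\ge\sqrt s(\sqrt m-1)$. Thus $N^*=O(1)$ for $\alpha>3$ and $N^*\gtrsim G/s$ for $2<\alpha<3$.

For the upper bounds inside the windows, the argument of part (a) applied to a single vector gives $\omega^2\le k+(W(\infty)+\Psi)^2$. This is at most $(6+o(1))rm$ and $(2+o(1))sm$ respectively. By Gordon's inequality, w.h.p.\ $\|Aa\|^2\ge\mu\|a\|^2$ on $\Cone$ for a constant $\mu>0$. Take $\gamma=\|A\|_{\rm op}^2=O(d/n)$. For unit $u,v\in\Cone$, with $a=(u+v)/2$ and $b=(u-v)/2$, the left side of~\eqref{eq:ra} equals $\|Aa\|^2-\|Ab\|^2+2\gamma\|b\|^2\ge\mu\|a\|^2+\gamma\|b\|^2\ge\mu$. Hence $N^*=O(d/n)$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Let $p=Au_0/\|Au_0\|$, which depends only on the columns $X_S$. The entries of $Xu_0$ are i.i.d.\ with unit variance, and they are asymptotically standard normal since $s\to\infty$. Their squares are therefore uniformly integrable. It follows that $\|Au_0\|\to1$ in probability. Let $\bar p$ be obtained from $p$ by setting to zero the entries larger than $(n\ell)^{-1/4}$ in absolute value. Since $n/\ell\to\infty$, uniform integrability also gives $\|p-\bar p\|\to0$ in probability. We condition on $X_S$ in an event of probability $1-o(1)$ on which
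\begin{equation}\label{eq:flat}
\|Au_0\|=1+o(1),\qquad\|p-\bar p\|=o(1),\qquad\|\bar p\|_\infty=o(\ell^{-1/2}).
\end{equation}
In particular $\|p_I\|=o(1)$, uniformly over sets $I$ of $O(\ell)$ rows.

\subsubsection*{Lower bound}

Fix $0<\varsigma<\sigma$ and $\epsilon>0$, and set $\vartheta=(1+\epsilon)^3\alpha/(2+2\varsigma^2)$. We show that $N^*\ge e^{(1-\vartheta-o_P(1))\ell}$. The lower bounds in (b) and (c) follow by letting $\epsilon\downarrow0$ and $\varsigma\uparrow\sigma$. We may assume $\vartheta<1$. The plan is to average columns that look like samples from two tilted laws, in the spirit of large deviation estimates for random polytopes~\cite{DFM}.

\emph{Step 1: one-dimensional tilts.}
By the definition of $\sigma$ and monotone convergence, there are $t\ne0$ and $b_0<\infty$ with $Z_0:=\E[e^{tx}1\{|x|\le b_0\}]>e^{\varsigma^2t^2/2}$. Let $Q_0$ have density $e^{tx}1\{|x|\le b_0\}/Z_0$ with respect to $P$, and let $m_0$ be its mean. Then
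\[
0\le\mathrm{KL}(Q_0\|P)=tm_0-\log Z_0<tm_0-\varsigma^2t^2/2\le m_0^2/(2\varsigma^2),
\]
so $m_0\ne0$. By truncating, centering and rescaling $x$, we also find a bounded function $\chi$ with $\E\chi=0$, $\E[x\chi]=1$ and $\E\chi^2\le1+\epsilon$. For small $\eta$, the density $1+\eta\chi$ has mean $\eta$ and Kullback--Leibler divergence $\frac12\eta^2\E\chi^2+O(|\eta|^3)$.

\emph{Step 2: tilted columns.}
Put
\[
m_1=\frac1{1+\varsigma^2}\sqrt{\frac ns},\qquad m_2=\frac{(1+\epsilon)\varsigma^2}{1+\varsigma^2}\sqrt{\frac ns}.
\]
Fix a set $I$ of $\lceil m_2^2/m_0^2\rceil=O(\ell)$ rows, and let $q=\operatorname{sign}(m_0)1_I/\sqrt{|I|}$. Let $Q_\pm$ be the product law on $\R^n$ whose $i$th factor is $Q_0$ for $i\in I$, and has density $1\pm m_1\bar p_i\chi$ for $i\notin I$. By~\eqref{eq:flat} these are densities, and $Q_\pm$ has mean $\pm m_1p+m_2q+o(\sqrt\ell)$ in Euclidean norm. Its coordinates have uniformly bounded second moments.

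Let $L_\pm=dQ_\pm/dP^{\otimes n}$. Under $Q_\pm$, the variable $\log L_\pm$ has variance $O(\ell)$ and mean at most
\[
\frac{(1+\epsilon)m_1^2}2+\frac{m_2^2}{2\varsigma^2}+o(\ell)\le\frac{(1+\epsilon)^2\alpha\ell}{2(1+\varsigma^2)}+o(\ell).
\]
By Chebyshev's inequality, $Q_\pm(L_\pm\le e^{\vartheta\ell})\to1$. Define $f_\pm=L_\pm1\{L_\pm\le e^{\vartheta\ell}\}$. For $x\sim P^{\otimes n}$ we then have
\begin{gather*}
\E f_\pm\le1,\qquad\E f_\pm^2\le e^{\vartheta\ell},\qquad\E[f_\pm^2\|x\|^2]=O(ne^{\vartheta\ell}),\\
\E[f_\pm\,x]=\pm m_1p+m_2q+o(\sqrt\ell).
\end{gather*}
For the last relation, note that the covariance of $Q_\pm$ has bounded operator norm. So for any event $F$, the vector $\E_{Q_\pm}[x1_F]$ is within $O(1)$ of $Q_\pm(F)\,\E_{Q_\pm}x$.

\emph{Step 3: an obtuse pair.}
Define $z_\pm$, supported on $S^c$, by $(z_\pm)_j=\sqrt s\,f_\pm(X_j)/(d-s)$, where $X_j$ is the $j$th column. By Step 2 and the independence of the columns, the mean of $\|z_\pm\|^2$, the variance of $\|z_\pm\|_1$ and the total variance of $Az_\pm$ are all $O(e^{-(1-\vartheta)\ell})$. Hence
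\[
\|z_\pm\|_1\le(1+o_P(1))\sqrt s,\qquad Az_\pm=\sqrt{s/n}\,(\pm m_1p+m_2q)+o_P(1).
\]
After rescaling by a factor $1+o_P(1)$, we may assume $\|z_\pm\|_1\le\sqrt s$. Then $u=u_0-z_+$ and $v=u_0+z_-$ lie in $\Cone$, and
\[
Au=\frac{\varsigma^2}{1+\varsigma^2}\{p-(1+\epsilon)q\}+o_P(1),\qquad Av=\frac{\varsigma^2}{1+\varsigma^2}\{p+(1+\epsilon)q\}+o_P(1).
\]
Thus $\ip{Au}{Av}$ converges to a negative constant, whereas $\|u-v\|^2=O_P(e^{-(1-\vartheta)\ell})$. Since $\|A\ts\|^2/\|\ts\|^2$ has unconditional mean one, Proposition~\ref{prop}(c) completes the lower bound.

\subsubsection*{Upper bound}

Let $\sigma<\infty$, and fix $\epsilon\in(0,1)$ with $(1-\epsilon)^4\alpha>2$. Constants $c,C$ may depend on $P,\alpha,\epsilon$. We show that w.h.p.\ $\mathrm{RA}(CH^2,c)$ holds, where
\[
H^2=1+\frac ds\exp\Big(-\frac{(1-\epsilon)^6\,n}{\alpha_c\,s}\Big).
\]
Since $\epsilon$ can be arbitrarily small, this proves (a) and the upper bound in (b).

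\emph{Step 1: a crude bound.}
By~\cite[Theorem 1.4]{LMPV}, for $T\subseteq\Ball$ and $t\geq0$, with probability at least $1-e^{-t^2}$ we have $\sup_{z\in T}|\|Az\|-\|z\||\le C(\G(T)+t)/\sqrt n$. The set $\{z\in\Ball:\|z_{S^c}\|_1\le c\sqrt s\}$ has width at most $c\sqrt{2s\ell}+2\sqrt s$, as is seen by clipping the Gaussian vector at $\sqrt{2\ell}$. Taking $c$ small and using homogeneity, we get w.h.p.
\begin{equation}\label{eq:dev}
\big|\|Az\|-\|z\|\big|\le\tfrac12\|z\|+C\|z_{S^c}\|_1/\sqrt s\qquad\text{for all }z\in\R^d .
\end{equation}
Taking $T$ to be the unit ball of $\R^S$ gives $\|A_S^TA_S-I\|_{\rm op}=o_P(1)$, and hence $A_S^Tp=u_0+o_P(1)$.

Let $u,v\in\Cone$ be unit vectors, and set $a=(u+v)/2$, $b=(u-v)/2$ and $B=\ip{u_0}a\in[0,1]$. Both $\|a_{S^c}\|_1$ and $\|b_{S^c}\|_1$ are at most $\sqrt sB$. So~\eqref{eq:dev} gives $\|Ab\|\le C$ and
\begin{equation}\label{eq:crude}
\|Aa\|-\|Ab\|\ge\tfrac12-2\|b\|-CB .
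\end{equation}

\emph{Step 2: a sharp bound.}
Define a norm on $\R^n$ by $\tn x^2=\ip px^2+\sigma^2\|x-\ip pxp\|^2$. Let $D(x,t)$ be the Euclidean distance from $A_{S^c}^Tx$ to the cube $[-t,t]^{S^c}$, and let $t_0=(1-\epsilon)/\sqrt s$. The next lemma is proved in Appendix~\ref{app:exc}.

\begin{lemma}\label{lem:exc}
We have $D(p,t_0)=o_P(1)$. Moreover, w.h.p.\ $D(x,t_0)\le CH$ for all $x$ with $\tn x\le\sqrt{1+\sigma^2}$.
\end{lemma}

Choose a unit vector $q$ with $\ip q{Ab}=\|Ab\|$, and put $x_1=(p-q)/2$ and $x_2=(p+q)/2$. Then
\begin{equation}\label{eq:test}
\|Aa\|-\|Ab\|\ge\ip p{Aa}-\ip q{Ab}=\ip{x_1}{Au}+\ip{x_2}{Av}.
\end{equation}
The vectors $x_1,x_2$ are orthogonal with sum $p$. Writing $\|x_1\|=\cos\phi$ and $\|x_2\|=\sin\phi$, Cauchy--Schwarz gives
\[
\tn{x_1}+\tn{x_2}=\cos\phi\sqrt{\cos^2\phi+\sigma^2\sin^2\phi}+\sin\phi\sqrt{\sin^2\phi+\sigma^2\cos^2\phi}\le\sqrt{1+\sigma^2}.
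\]
Split $t_0=t_1+t_2$ with $t_i$ proportional to $\tn{x_i}$. By Lemma~\ref{lem:exc} and homogeneity, $D(x_i,t_i)\le CH$.

Let $\zeta_i=A_{S^c}^Tx_i$. Write $\zeta_1+\zeta_2=\bar\zeta+f$, where $\|\bar\zeta\|_\infty\le t_0$ and $\|f\|=D(p,t_0)$. For each $j$, the intervals $[-t_1,t_1]$ and $[\bar\zeta_j-t_2,\bar\zeta_j+t_2]$ intersect. Let $\bar\zeta_{1j}$ be the point of their intersection nearest to $\zeta_{1j}$, and put $\bar\zeta_2=\bar\zeta-\bar\zeta_1$ and $g=\zeta_1-\bar\zeta_1$. Then
\[
\zeta_1=\bar\zeta_1+g,\qquad\zeta_2=\bar\zeta_2-g+f,\qquad\|\bar\zeta_i\|_\infty\le t_i .
\]
The distance from a point to the intersection of two overlapping intervals is the larger of its distances to them. Hence $\|g\|\le D(x_1,t_1)+D(x_2,t_2)+\|f\|\le CH$. Both $\|u_{S^c}\|_1$ and $\|v_{S^c}\|_1$ are at most $\sqrt s(B+\|b\|)$, so the coordinates in $S^c$ contribute at least
\[
-(1-\epsilon)(B+\|b\|)-2\|g\|\|b\|-\|f\|
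\]
to the right side of~\eqref{eq:test}. The coordinates in $S$ contribute $\ip p{A_Sa_S}-\ip q{A_Sb_S}\ge B-2\|b\|-o_P(1)$. Therefore, uniformly in $u,v$,
\begin{equation}\label{eq:sharp}
\|Aa\|-\|Ab\|\ge\epsilon B-CH\|b\|-o_P(1).
\end{equation}

\emph{Step 3: conclusion.}
The convex combination of~\eqref{eq:crude} and~\eqref{eq:sharp} that eliminates $B$ gives, w.h.p., $\|Aa\|-\|Ab\|\ge2c-CH\|b\|$ for some $c\in(0,1)$. If $CH\|b\|\le c$, then $\ip{Au}{Av}=\|Aa\|^2-\|Ab\|^2\ge c^2$. Otherwise $\frac\gamma2\|u-v\|^2=2\gamma\|b\|^2\ge\|Ab\|^2+1$, once $\gamma$ is a large constant multiple of $H^2$. In both cases~\eqref{eq:ra} holds with $\mu=c^2$. \qed

\subsection{Proof of Theorem~\ref{thm:init}}

Let $\alpha_0=4$ in part (a) and $\alpha_0=32$ in part (b). Decreasing $\epsilon$ if necessary, assume $\alpha/\alpha_0+\epsilon<1$. Put
\[
\vartheta=\alpha/\alpha_0+\epsilon/4,\qquad\tau^2=e^{-(1-\vartheta)\ell},\qquad\gamma_0=e^{(1-\alpha/\alpha_0-\epsilon/2)\ell}.
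\]
Then $\gamma_0\to\infty$, $\gamma_0\tau^2\to0$, and the times $t$ in the theorem are $o(\gamma_0)$. Here $K$ is the $\ell_1$-ball of radius $\sqrt s$. Let $T=K\cap\tau\Ball$. Spreading the $\ell_1$-norm evenly over the $\lceil s/\tau^2\rceil$ largest coordinates of a Gaussian vector shows that $\G(T)\ge(1-o(1))\sqrt{2s\vartheta\ell}$. By~\eqref{eq:ball}, w.h.p.
\begin{equation}\label{eq:beta}
AT\supseteq\beta\Ball\qquad\text{for a constant }\beta>\sqrt{2/\alpha_0}.
\end{equation}
Write $Y=\sqrt\gamma\,\|\theta^1\|$. All $o(1)$ terms below are uniform in $\gamma$ and $w$.

\paragraph{Part (a):}
Clip $\theta^0$ at level $\sqrt{2\ell/d}$. The remainder has expected squared norm at most $e^{-\ell}$. Hence w.h.p.
\begin{equation}\label{eq:init}
|\ip{\theta^0}\theta|\le\eta(1+\|\theta\|)\quad\text{for all }\theta\in K,\qquad\text{where }\eta=\sqrt{2\ell e^{-\ell}}.
\end{equation}
Since $\alpha>2$, we have $\gamma_0\eta\to0$.

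The vectors $A\theta^0$ and $A\ts$ are asymptotically orthonormal, and $r_0=A\theta^0-\bar y$. So without noise, both $\frac12r_0$ and $\bar y+\frac12r_0$ have norm tending to $1/\sqrt2<\beta$. Choose $\delta>0$ small, and then $c$ small in terms of $\delta$. By~\eqref{eq:beta} there are $z,z'\in T$ with $Az=-(\frac12+\delta)r_0$ and $Az'=\bar y+(\frac12+\delta)r_0$. They satisfy
\[
\ip{r_0}{r(z)}=-2\delta+O(c)+o(1)\le-\delta,\qquad r(z')=(\tfrac12+\delta)r_0 .
\]

First let $\gamma\le\gamma_0$. Condition~\eqref{eq:foc} does not require $\theta^0\in K$. Taking $\theta=z$ there and using~\eqref{eq:init}, we get $\ip{r_0}{r_1}+Y^2\le-\delta+o(1)(1+Y)$. Consequently
\[
\En(\theta^1,z')\le(\tfrac12+\delta)\ip{r_0}{r_1}+\tfrac12(Y+o(1))^2\le-\delta/2 .
\]
By~\eqref{eq:trap}, started at $\theta^1$, we have $\En(\theta^t,\theta^{t+1})\le-\delta/2$ for all $t\ge1$. This forces $\max\{\|r_t\|,\|r_{t+1}\|\}\ge\sqrt{\delta/2}$. By~\eqref{eq:dev}, $\|r(\theta)\|\le C\|\theta-\ts\|+c$ on $K$, and the claim follows for small $c$.

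Now let $\gamma>\gamma_0$. By~\eqref{eq:dev}, $\|A\theta\|\le C(1+\|\theta\|)$ on $K$. Taking $\theta=0$ in~\eqref{eq:foc} gives $\|\theta^1\|^2\le(\eta+C/\gamma)(1+\|\theta^1\|)$, so $\|\theta^1\|=o(1)$ and $\|r_1\|\le C$. If $\En(\theta^t,\theta^{t+1})\le-\delta/2$, we conclude as before. Otherwise~\eqref{eq:speed} gives $\|\theta^{t+1}-\theta^1\|^2\le Ct/\gamma_0=o(1)$, and so $\|\theta^{t+1}-\ts\|\ge1-o(1)$.

\paragraph{Part (b):}
Fix $\beta'\in(\frac14,\beta)$. For small $c$, by~\eqref{eq:beta} there is $z\in T$ with $Az=\beta'\bar y$. Consider a trial step from $\theta^0=0$ with $\gamma\le\gamma_0$. Taking $\theta=z$ in~\eqref{eq:foc} gives
\[
\|\bar y\|\,\|A\theta^1\|\ge\ip{\bar y}{A\theta^1}\ge\beta'\|\bar y\|^2+Y^2-o(1)Y>\|\bar y\|\,Y ,
\]
where the last step uses $\beta'>\frac14$. Thus $\|A\theta^1\|^2>\gamma\|\theta^1\|^2$, and the trial is rejected. Since $\gamma$ never decreases, every accepted step has $\gamma>\gamma_0$. By the test and~\eqref{eq:foc}, such a step lowers the loss by at least $\frac{\gamma_0}2\|\theta^{t+1}-\theta^t\|^2$. Summing and applying Cauchy--Schwarz gives $\|\theta^t\|^2\le t\|\bar y\|^2/\gamma_0=o(1)$, whereas $\|\ts\|=1$. \qed

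\section{Discussion}

We have shown that the restricted smoothness tolerance in the theory of~\cite{ANW} cannot be removed by any dimension-free choice of step size. Its cost in sample size is a factor of at most two for Gaussian designs, with equality for the Lasso. For the Lasso with other i.i.d.\ designs the threshold is $2(1+\sigma^2)s\log(d/s)$, so sub-Gaussian tails are necessary and sufficient for fast global convergence from $O(s\log(d/s))$ samples.

Our lower bounds concern projected gradient descent with a fixed step or the doubling rule. They do not apply to all first-order methods; for instance, approximate message passing adds a memory term in order to reach the $\ell_1$ phase transition~\cite{DMM}. We have not determined whether step sizes that can both grow and shrink close the gap, or what the best fixed step achieves from the particular starting point $\theta^0=0$. We have also not optimized the dependence on $\epsilon$ in Theorem~\ref{thm:all}.

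\appendix

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

We use Gaussian interpolation with a soft minimum, as in Chatterjee's proof of the Sudakov--Fernique inequality~\cite{Cha}. By separability, it suffices to treat a finite set of indices $i=(a,b,f_1,f_2)$. Put $J=f_1f_2^T-f_2f_1^T$ and $V_i=Xa+JXb$. Note that $\|J\|_{\rm op}\le\|f_1\|\|f_2\|$.

\emph{Step 1: increments.}
For $p\in\Ball$ we have $\ip p{V_i}=\ip X{pa^T+qb^T}$, where $q=J^Tp$ satisfies $q\perp p$ and $\|q\|\le1$. In particular $\operatorname{cov}V_i\succeq I$. Take a second index $i'$ and a vector $p'\in\Ball$. Write $\delta p=p-p'$, and similarly for the other variables, including $\kappa=\ip ab$. Then
\begin{align*}
\|pa^T-p'a'^T\|_F^2&=\|\delta p\|^2+\ip p{p'}\|\delta a\|^2\le\|\delta p\|^2+\|\delta a\|^2,\\
\|qb^T-q'b'^T\|_F^2&\le(\|\delta b\|+\tau\|\delta q\|)^2\le(1+\tau)\|\delta b\|^2+2\tau\|\delta q\|^2 .
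\end{align*}
Since $p\perp q$ and $p'\perp q'$, the inner product of these two matrices is
\[
-\ip p{q'}\ip a{b'}-\ip{p'}q\ip{a'}b=\ip{\delta p}{\delta q}\ip a{b'}+\ip{p'}{\delta q}\big(\ip{\delta a}{b+b'}-\delta\kappa\big).
\]
Twice this quantity is at most $\tau\|\delta p\|^2+2\tau\|\delta a\|^2+4\tau\|\delta q\|^2+\tau^{-1}(\delta\kappa)^2$. Also $\|\delta q\|\le\|\delta p\|+\|\delta f_1\|+\|\delta f_2\|$. Combining these bounds yields
\begin{equation}\label{eq:incr}
\Gamma_{ii'}(p,p'):=\E\big(\ip p{V_i}-\ip{p'}{V_{i'}}\big)^2\le\varrho^2\|p-p'\|^2+\E(\zeta_i-\zeta_{i'})^2,
\end{equation}
where $\varrho^2=1+19\tau$ and
\[
\zeta_i=\sqrt{1+2\tau}\,\{\ip ha+\ip{h'}b\}+\sqrt{18\tau}\,\{\ip{g_1}{f_1}+\ip{g_2}{f_2}\}+\tau^{-1/2}g_0\ip ab .
\]
Here $g_0\in\R$ and $g_1,g_2\in\R^n$ are standard Gaussian, and $X,h,h',g_0,g_1,g_2$ are independent. We record that
\begin{equation}\label{eq:zeta}
\E\max_i\zeta_i\le(1+\tau)\,\E\sup_{\mathcal P}\{\ip ha+\ip{h'}b\}+9\sqrt{\tau n}+1 .
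\end{equation}

\emph{Step 2: interpolation.}
Let $\psi(x)=\sqrt{\|x\|^2+\tau n}$, so that $\|\nabla\psi\|\le1$ and $0\preceq\nabla^2\psi\preceq(\tau n)^{-1/2}I$. Let $g\sim N(0,I_n)$ be independent of everything else. For $t\in[0,1]$ and $\beta>0$, define
\[
U_i=\sqrt t\,V_i+\sqrt{1-t}\,\varrho g,\qquad\Phi_i=\psi(U_i)-\sqrt{1-t}\,\zeta_i,\qquad F(t)=-\frac1\beta\,\E\log\sum_ie^{-\beta\Phi_i}.
\]
Let $\pi_i\propto e^{-\beta\Phi_i}$ be the Gibbs weights, and let $p_i=\nabla\psi(U_i)$. Gaussian integration by parts gives
\begin{align*}
F'(t)={}&\frac12\,\E\sum_i\pi_i\operatorname{tr}\big\{\nabla^2\psi(U_i)(\operatorname{cov}V_i-\varrho^2I)\big\}\\
&+\frac\beta4\,\E\sum_{i,i'}\pi_i\pi_{i'}\big\{\varrho^2\|p_i-p_{i'}\|^2+\E(\zeta_i-\zeta_{i'})^2-\Gamma_{ii'}(p_i,p_{i'})\big\}.
\end{align*}
The second term is non-negative by~\eqref{eq:incr}. The first is at least $-10\sqrt{\tau n}$, since $\operatorname{cov}V_i-\varrho^2I\succeq-19\tau I$. Integrating over $t$ and letting $\beta\to\infty$, we obtain
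\[
\E\min_i\psi(V_i)\ge\E\psi(\varrho g)-\E\max_i\zeta_i-10\sqrt{\tau n}.
\]
The lemma follows from~\eqref{eq:zeta}, together with $\psi(x)\le\|x\|+\sqrt{\tau n}$ and $\E\psi(\varrho g)\ge\sqrt n-1$. \qed

\section{Proof of Lemma~\ref{lem:exc}}\label{app:exc}

We work conditionally on $X_S$, assuming~\eqref{eq:flat}. Fix $x$ with $\tn x\le1$, so that $\|x\|\le1$, and write $x_\perp=x-\ip pxp$. Let $Z=\ip{X_j}x$ for some $j\notin S$. Choose $\delta>0$ such that the log-moment generating function of $P$ is at most $(1+\epsilon/2)t^2/2$ for $|t|\le\delta$. For $\lambda=O(\sqrt\ell)$, the set $I=\{i:|\lambda x_i|>\delta\}$ has $O(\ell)$ elements, so $\|x_I\|\le\|x_\perp\|+o(1)$. Since $\tn x^2=\|x\|^2+(\sigma^2-1)\|x_\perp\|^2$, for large $n$ and uniformly in $x$,
\[
\log\E e^{\lambda Z}\le\frac{\lambda^2}2\big\{(1+\epsilon/2)\|x\|^2+(\sigma^2-1)\|x_I\|^2\big\}\le(1+\epsilon)\frac{\lambda^2}2 .
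\]
Hence $\mathbb P(|Z|>t)\le2e^{-(1-\epsilon)t^2/2}$ for $0\le t=O(\sqrt\ell)$. Also $\E e^{Z^2/(4\sigma^2)}\le\sqrt2$, because $Z$ is sub-Gaussian with parameter $\sigma^2$. With $c=\epsilon/(4\sigma^2)$, H\"older's inequality gives
\[
\E e^{c(|Z|-t)_+^2}\le1+\E\big[e^{cZ^2}1\{|Z|>t\}\big]\le1+2e^{-(1-\epsilon)^2t^2/2}.
\]
By the independence of the columns,
\begin{equation}\label{eq:mgf}
\log\E\exp\big\{cn\,D^2(x,t/\sqrt n)\big\}\le2d\,e^{-(1-\epsilon)^2t^2/2}.
\end{equation}
Take $x=p$ and $t=t_0\sqrt n$. Jensen's inequality gives $\E D^2(p,t_0)\le C(d/n)e^{-(1-\epsilon)^4n/(2s)}$, which tends to zero because $(1-\epsilon)^4\alpha>2$. This proves the first claim.

For the second, let $\mathcal N$ be an $\epsilon$-net of the unit ball of $\tn\cdot$, in that norm, with $|\mathcal N|\le(3/\epsilon)^n$. This ball lies in $(1-\epsilon)^{-1}\operatorname{conv}\mathcal N$. Put $R=\sqrt{1+\sigma^2}/(1-\epsilon)$. Since $D$ is convex in $x$ and jointly homogeneous,
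\[
\sup_{\tn x\le\sqrt{1+\sigma^2}}D(x,t_0)\le R\max_{x\in\mathcal N}D(x,t_0/R).
\]
Apply~\eqref{eq:mgf} with $t=t_0\sqrt n/R$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$,
\[
cn\max_{x\in\mathcal N}D^2(x,t_0/R)\le n\{1+\log(3/\epsilon)\}+2d\,e^{-(1-\epsilon)^6n/(\alpha_cs)}\le CnH^2 .\qquad\qed
\]

\end{document}
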